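# A short convergence proof for the doubly-constrained trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahabuddin's doubly-constrained algorithm chooses, at each iterate, between a classical trust region step and a structured step that may be much longer. We give a short, self-contained proof of its convergence theorems. We assume that the objective is bounded below on a closed level set and has a bounded, continuous Hessian near that set, and that the criticality measure $\alpha$ is Lipschitz continuous there.

Let $\beta_k\ge1$ be a nondecreasing bound on the model curvature along the classical steps. If $\sum 1/\beta_k=\infty$, one telescoping inequality gives $\liminf\alpha(x_k)=0$. If also $\beta_k(f(x_k)-f(x_{k+1}))\to0$, one induction gives $\alpha(x_k)\to0$. For unconstrained problems with exact Hessians, bounded $\beta_k$ and sufficient decrease under negative curvature, we obtain the second order results without Lipschitz continuity of the Hessian. An example shows that the printed definition of $\beta_k$, which involves only the selected steps, must be corrected to include the classical ones.

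**Key words.** trust region algorithm, structured trust region, partial separability, global convergence, unbounded Hessian approximations, potential function

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

A trust region algorithm accepts a step when a quadratic model predicts its effect well enough, and shrinks the region when the prediction fails. We consider such algorithms for

$$(P)\qquad \min_{x\in X} f(x),$$

where $X\subset\mathbb R^n$ is closed and convex. If $f$ is partially separable, that is, a sum of element functions with large invariant subspaces, each element can be given its own radius [4]. The doubly-constrained algorithm of Shahabuddin [12] computes a step in such a structured region and another in an ordinary ball. The main result of [12] is that this algorithm is globally convergent, to first order for $(P)$ and to second order when $X=\mathbb R^n$.

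The first order proof in [12] has two laborious parts. To show that the criticality measure has lower limit zero, it uses the counting argument of Powell [10]. The iterations are divided into two classes according to the proportion of successes so far. One class is compared with a list of repeated successful indices, and the other with a geometric series. This remains the standard tool when model Hessians may be unbounded; see, for example, [11, Lemma 3.3]. To pass from the lower limit to the limit, [12] then constructs three interlaced subsequences and treats two cases, with the help of a further lemma.

We replace both parts. Let $\Delta_k$ be the classical radius and $\beta_k$ the curvature bound.

* The counting argument is replaced by the observation that, away from criticality, $\log(1+\beta_k\Delta_k)/\beta_k$ plus a multiple of $f(x_k)$ falls by at least a constant times $1/\beta_k$ in *every* iteration.
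* The subsequence argument is replaced by an induction showing that $\beta_k\Delta_k$ is bounded away from zero on the iterations where the criticality measure exceeds a given positive number. The limit theorem follows at once, without using the lower limit theorem.

Several ingredients have precedents. Potentials that add a power of the radius to the objective are used for stochastic trust region methods in [1], [3], and deterministically in [11]. Taking logarithms of radii to count unsuccessful iterations is standard [2, Lemma 2.3.1], and complexity bounds for unbounded model Hessians are given in [7]. Paying for changes in the gradient with decreases in $f$ is the idea behind the classical limit theorem [5], [8]. Curtis, Lubberts and Robinson [6] avoid the passage through the lower limit by changing the update so that the radius is tied to the gradient norm; here the update is unchanged. We have not found the potential above, or the induction in Lemma 2.9, in earlier work. Our second order argument keeps the outline of Moré and Sorensen [8], [9], as does [12], and the savings there are more modest.

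Two points in the hypotheses of [12] need to be made explicit: the level set must be closed, and $\beta_k$ must bound the curvature along the classical step even when that step is not selected. The proofs in [12] rely on the second point, although its printed definition of $\beta_k$ does not provide it. Without either one, the first order theorem is false.

Section 2 states the algorithm and proves all the convergence theorems of [12] under the hypotheses so understood. No lemma of [12], and no other convergence result, is used. Section 3 gives examples for the two points just mentioned.

## 2. The Doubly-Constrained Algorithm

Norms are Euclidean. Given $x_0\in X$, let $\mathcal L=\{x\in X: f(x)\le f(x_0)\}$. At the iterate $x_k$ we have $g_k=\nabla f(x_k)$, a symmetric matrix $B_k$, and the model
$$m_k(s)=g_k^Ts+\tfrac12s^TB_ks .$$
The classical step is $s_k^a$, the structured step is $s_k^b$, and the selected step is $s_k$. We write
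$$\delta f_k=f(x_k)-f(x_k+s_k),\qquad \delta m_k=-m_k(s_k),$$
and add a superscript $a$ or $b$ when $s_k$ is replaced by $s_k^a$ or $s_k^b$. The decrease actually realized is
$$D_k=f(x_k)-f(x_{k+1}).$$

Assumptions 2.1–2.3 are in force throughout this section.

**Assumption 2.1.** *The set $\mathcal L$ is closed (as it is when $f$ is continuous), and $f$ is bounded below on it. On an open set containing $\mathcal L$, $f$ is twice continuously differentiable and $\|\nabla^2f\|\le\chi$, where $\chi\ge1$.*

**Criticality measure.** We are given a function $\alpha:X\to[0,\infty)$, and call $x$ *critical* if $\alpha(x)=0$. Put $\alpha_k=\alpha(x_k)$. The formula for $\alpha$ in [12, Definition 2.5], which gives $\|\nabla f\|$ when $X=\mathbb R^n$, is one possible choice.

**Assumption 2.2.** *$\alpha$ is Lipschitz continuous on $\mathcal L$, with constant $L_\alpha$.*

**Model curvature.** The matrices $B_k$ need not be bounded.

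**Assumption 2.3.** *The numbers $\beta_k\ge1$ are nondecreasing, and*
$$|(s_k^a)^TB_ks_k^a|\le\beta_k\|s_k^a\|^2. \tag{2.1}$$

For example, $\beta_k$ can be one plus the largest absolute Rayleigh quotient of the models along the classical steps so far, or along all trial steps so far. The next two assumptions, which go back to [10] and [13], are used only where stated.

**Assumption 2.4.** $\sum_k1/\beta_k=\infty$.

**Assumption 2.5.** $\beta_kD_k\to0$.

Since $D_k$ will be either $\delta f_k$ or $0$, Assumption 2.5 follows from the condition $\beta_k\delta f_k\to0$ of [12].

**2.6. The doubly-constrained algorithm.** *Fix $0<\mu_1<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $\kappa>0$, $\Delta_0>0$ and a constant $\kappa_1$. For $k=0,1,\dots$:*

1. *Find $s_k^a$ with $x_k+s_k^a\in X$, $\|s_k^a\|\le\Delta_k$ and*
$$\delta m_k^a\ge\kappa\alpha_k\min(\alpha_k/\beta_k,\ \Delta_k,\ 1). \tag{2.2}$$
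2. *Find any $s_k^b$ with $x_k+s_k^b\in X$.*
3. *Select $s_k=s_k^b$ if*
$$\delta f_k^b\ge\mu_1\delta m_k^b,\qquad \delta m_k^b\ge\delta m_k^a,\qquad \alpha(x_k+s_k^b)-\alpha_k\le\kappa_1\Delta_k. \tag{2.3}$$
*Otherwise select $s_k=s_k^a$.*
4. *If $\delta f_k\ge\mu_1\delta m_k$, call the iteration* successful *and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.*
5. *If $\delta f_k^a\ge\mu_1\delta m_k^a$, call the iteration* good *and choose $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$. Otherwise choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.*

This contains Algorithm 2.13 of [12]. There $s_k^b$ comes from the structured subproblem, and the radius may grow only if a second threshold $\mu_2\ge\mu_1$ is reached. We have written the ratio tests without denominators, and we consider an infinite run.

We record four immediate consequences of the rules.

1. Every good iteration is successful, and $\delta m_k\ge\delta m_k^a\ge0$ for all $k$. Thus
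$$D_k\ge\mu_1\delta m_k\ge\mu_1\delta m_k^a\quad\text{if $k$ is successful}, \tag{2.4}$$
and $D_k=0$ otherwise. Hence the iterates lie in $\mathcal L$, the values $f(x_k)$ decrease to a finite limit $\bar f$, and $D_k\to0$.

2. The scaled radius $t_k:=\beta_k\Delta_k\ge\Delta_k$ satisfies
$$t_{k+1}\ge\gamma_1t_k\ \text{ always},\qquad t_{k+1}\ge t_k\ \text{ if $k$ is good}. \tag{2.5}$$

3. Let $K=\max(L_\alpha,\kappa_1,1)$. Assumption 2.2 for a classical step, and (2.3) for a structured one, give
$$\alpha_{k+1}\le\alpha_k+K\Delta_k. \tag{2.6}$$

4. If $0<\epsilon\le1$ and $\alpha_k\ge\epsilon$, then (2.2) gives
$$\delta m_k^a\ge\kappa\epsilon\min(\epsilon,t_k)/\beta_k. \tag{2.7}$$

### 2.1. First order convergence

We start with the usual fact that a small radius produces a good iteration.

**LEMMA 2.7.** *Let $0<\epsilon\le1$ and $\theta=\epsilon\min(1,(1-\mu_1)\kappa/\chi)$. If $\alpha_k\ge\epsilon$ and $t_k\le\theta$, then iteration $k$ is good and $D_k\ge\mu_1\kappa\epsilon\Delta_k$.*

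*Proof.* Write $s=s_k^a$. By (2.7), $\delta m_k^a\ge\kappa\epsilon\Delta_k$. By (2.1) and $(\beta_k+\chi)/2\le\chi\beta_k$,
$$-g_k^Ts-\tfrac{\chi}{2}\|s\|^2\ \ge\ \delta m_k^a-\chi t_k\Delta_k\ \ge\ \mu_1\delta m_k^a>0 .$$
Let $\tau$ be the largest number in $[0,1]$ for which the segment $[x_k,x_k+\tau s]$ lies in $\mathcal L$. Since $g_k^Ts<0$, we have $\tau>0$. Taylor's theorem on this segment gives
$$f(x_k)-f(x_k+\tau s)\ge\tau\mu_1\delta m_k^a>0 .$$
If $\tau<1$, continuity would let us extend the segment. So $\tau=1$ and the iteration is good. The bound on $D_k$ follows from (2.4). ∎

**THEOREM 2.8.** *Under Assumption 2.4, $\liminf_{k\to\infty}\alpha_k=0$.*

*Proof.* Suppose that $\alpha_k\ge\epsilon$ for all $k\ge N$, where $0<\epsilon\le1$, and consider only these $k$. By Lemma 2.7 and (2.5), $t_k$ can decrease only when it exceeds $\theta$. Hence $t_k\ge c:=\min(t_N,\gamma_1\theta)$. Put
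$$P_k=\frac{\log(1+t_k)}{\beta_k}=\int_0^{\Delta_k}\frac{du}{1+\beta_ku},\qquad d_k=\frac{\Delta_k}{1+t_k}\ \ge\ \frac{c}{1+c}\cdot\frac1{\beta_k}.$$
The integral is decreasing in $\beta_k$ and concave in $\Delta_k$, so
$$P_{k+1}-P_k\le\frac{\Delta_{k+1}-\Delta_k}{1+\beta_k\Delta_k}=\Big(\frac{\Delta_{k+1}}{\Delta_k}-1\Big)d_k .$$

If $k$ is not good, $P_k$ therefore falls by at least $(1-\gamma_2)d_k$. If $k$ is good, $P_k$ rises by at most $(\gamma_3-1)d_k$. In that case (2.4), (2.7) and the inequality $\min(\epsilon,t)\ge\epsilon t/(1+t)$ also give $D_k\ge\mu_1\kappa\epsilon^2d_k$. So in both cases the nonnegative quantity
$$\Phi_k=P_k+\frac{\gamma_3}{\mu_1\kappa\epsilon^2}\,\big(f(x_k)-\bar f\big)$$
satisfies $\Phi_k-\Phi_{k+1}\ge(1-\gamma_2)d_k$. Summing gives $\sum d_k<\infty$, contrary to Assumption 2.4. ∎

This proof uses neither Assumption 2.2 nor the last test in (2.3). They enter through (2.6) in the next lemma, which bounds $t_k$ from below at each iterate where $\alpha_k$ is not small, whatever the earlier values of $\alpha$ were.

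**LEMMA 2.9.** *For each $0<\epsilon\le1$ there is $c>0$ such that $t_k\ge c$ whenever $\alpha_k\ge3\epsilon$.*

*Proof.* Put $M=K/(\mu_1\kappa\epsilon)$ and
$$A_k=\alpha_k+M\big(f(x_k)-\bar f\big)\ \ge\ \alpha_k .$$
Choose $N$ with $M(f(x_N)-\bar f)\le\epsilon$, and let $c=\min(t_0,\dots,t_N,\ \gamma_1\theta,\ \gamma_1\epsilon/K)$, with $\theta$ as in Lemma 2.7. It suffices to prove by induction that
$$t_k<c\quad\Longrightarrow\quad A_k<3\epsilon .$$
This is vacuous for $k\le N$. Suppose that it holds for some $k\ge N$, and that $t_{k+1}<c$. By (2.5), $t_k<\min(\theta,\epsilon/K)$.

If $\alpha_k<\epsilon$, then (2.6) gives $A_{k+1}\le\alpha_k+K\Delta_k+\epsilon<3\epsilon$.

If $\alpha_k\ge\epsilon$, then Lemma 2.7 shows that $k$ is good and $MD_k\ge K\Delta_k$. The first fact gives $t_k\le t_{k+1}<c$, so $A_k<3\epsilon$. The second, with (2.6), gives $A_{k+1}\le A_k$. ∎

**THEOREM 2.10.** *Under Assumption 2.5, if there are infinitely many successful iterations, then $\alpha_k\to0$.*

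*Proof.* Fix $0<\epsilon\le1$. By (2.4), (2.7) and Lemma 2.9, every successful iteration with $\alpha_k\ge3\epsilon$ has
$$\beta_kD_k\ge\mu_1\kappa\epsilon\min(\epsilon,c).$$
By Assumption 2.5 there are only finitely many such iterations. Thus $\alpha_k\to0$ along the successful iterations. Every other $\alpha_k$ equals the value at the next successful iteration. ∎

**COROLLARY 2.11.** *Under Assumption 2.4, if only finitely many iterations are successful, then $x_k$ is eventually equal to a critical point. Under Assumptions 2.4 and 2.5, $\alpha_k\to0$ and every limit point of $\{x_k\}$ is critical.*

*Proof.* With finitely many successes, $x_k$ and $\alpha_k$ are eventually constant, and Theorem 2.8 applies. Otherwise Theorem 2.10 applies. Finally, $\alpha$ is continuous on the closed set $\mathcal L$. ∎

These three results contain Theorems 2.16, 2.18 and 2.19 of [12].

### 2.2. Second order convergence in the unconstrained case

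Let $\lambda_k$ be the least eigenvalue of $\nabla^2f(x_k)$. In this subsection we add the following hypothesis.

**Assumption 2.12.** *$X=\mathbb R^n$, $\alpha=\|\nabla f\|$, $B_k=\nabla^2f(x_k)$, and $\beta_k\le\bar\beta$ for a constant $\bar\beta$. There is $\kappa_2>0$ such that, whenever $\lambda_k<0$,*
$$\delta m_k^a\ge\kappa_2|\lambda_k|\Delta_k^2,\qquad \delta m_k^b\ge\kappa_2|\lambda_k|\,\|s_k^b\|^2. \tag{2.8}$$

The choices of $\beta_k$ given after Assumption 2.3 satisfy this with $\bar\beta=\chi+1$. These are the hypotheses of [12, Section 2.2], except that the Hessian is not required to be Lipschitz continuous.

We need two lemmas, and use each twice. The second is a form of a lemma in [9].

**LEMMA 2.13.** *Suppose that $\{x_k\}$ is bounded, that $s_k^a\to0$, and that $\delta m_k^a\ge c\|s_k^a\|^2$ for some $c>0$ and all large $k$. Then all iterations are eventually good, and $\inf_k\Delta_k>0$.*

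*Proof.* The closure of $\{x_k\}$ is a compact subset of $\mathcal L$, so $\nabla^2f$ is uniformly continuous on a neighborhood of it. Taylor's theorem gives $|\delta f_k^a-\delta m_k^a|\le\eta_k\|s_k^a\|^2$ for large $k$, with $\eta_k\to0$. Once $\eta_k\le(1-\mu_1)c$, the iterations are good and the radius no longer decreases. ∎

**LEMMA 2.14.** *Let $x_*$ be an isolated limit point of $\{x_k\}$. Suppose that $x_{k+1}-x_k\to0$ along the indices for which $x_k$ lies in some fixed neighborhood of $x_*$. Then $x_k\to x_*$.*

*Proof.* Take any $\rho>0$ so small that the closed ball of radius $2\rho$ about $x_*$ lies in the neighborhood and contains no other limit point. The compact shell $\rho\le\|x-x_*\|\le2\rho$ contains $x_k$ for only finitely many $k$. For large $k$, a step starting within distance $\rho$ of $x_*$ is shorter than $\rho$, so it can neither land in the shell nor cross it. The sequence enters the inner ball at arbitrarily late times, and so eventually stays there. ∎

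**THEOREM 2.15.** *Under Assumptions 2.1–2.3 and 2.12, the following hold.*

*(a) $g_k\to0$.*

*(b) If $\{x_k\}$ is bounded, then $\nabla^2f$ is positive semidefinite at some limit point.*

*(c) $\nabla^2f$ is positive semidefinite at every isolated limit point.*

*(d) If $\nabla^2f(x_*)$ is nonsingular at a limit point $x_*$, then it is positive definite, $x_k\to x_*$, all iterations are eventually successful, and $\inf_k\Delta_k>0$.*

*Proof.* (a) Since $\beta_k$ is bounded and $D_k\to0$, Assumptions 2.4 and 2.5 hold. Apply Corollary 2.11.

(b) Otherwise, compactness gives $\epsilon>0$ with $\lambda_k\le-\epsilon$ for all large $k$. For these $k$ we have $\delta m_k^a\ge\kappa_2\epsilon\Delta_k^2$. Using (2.4) when $k$ is good, and the contraction of the radius when it is not, we get
$$\Delta_{k+1}\le\gamma_2\Delta_k+\gamma_3\sqrt{D_k/(\mu_1\kappa_2\epsilon)} .$$
Since $\gamma_2<1$ and $D_k\to0$, it follows that $\Delta_k\to0$. Then the hypotheses of Lemma 2.13 hold, and its conclusion is a contradiction.

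(c) Suppose that the Hessian has a negative eigenvalue at an isolated limit point $x_*$. Then there is $\epsilon>0$ with $\lambda_k\le-\epsilon$ whenever $x_k$ is near $x_*$. For such $k$, (2.4) and (2.8) give
$$\mu_1\kappa_2\epsilon\|x_{k+1}-x_k\|^2\le D_k .$$
Since $D_k\to0$, Lemma 2.14 gives $x_k\to x_*$, which contradicts (b).

(d) By (a), every limit point is a zero of $\nabla f$. By the inverse function theorem, $x_*$ is therefore an isolated limit point. So $\nabla^2f(x_*)$ is positive definite by (c), and there is $\epsilon>0$ with $\lambda_k\ge2\epsilon$ whenever $x_k$ is near $x_*$. For such $k$, the inequality $m_k(s)\le0$ implies $\epsilon\|s\|^2\le-g_k^Ts$. Hence
$$\epsilon\|s_k\|\le\|g_k\|,\qquad \epsilon\|s_k^a\|\le\|g_k\| .$$
The first bound, with (a) and Lemma 2.14, gives $x_k\to x_*$. The second then gives $s_k^a\to0$ and, by (2.2),
$$\delta m_k^a\ge\kappa\epsilon\min(\epsilon/\bar\beta,1)\,\|s_k^a\|^2$$
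for large $k$. Lemma 2.13 completes the proof. ∎

This is Theorem 2.23 of [12], and part (d) contains its Theorem 2.24.

## 3. Two Examples

**The curvature bound.** Definition 2.8 of [12] forms $\beta_k$ from the selected steps only, but the proof of [12, Lemma 2.15] applies the resulting error bound to the classical step. With the literal definition, the lower limit theorem fails, as follows.

Take $X=\mathbb R^2$, $f(u,v)=u^2/2$, $\alpha=|u|$, $\kappa=\gamma_1=\gamma_2=\frac12$ and $\kappa_1\ge0$. Keep the structured radius equal to $1$, and consider
$$\Delta_k=2^{-k},\qquad x_k=(1+2\Delta_k,\,0),\qquad B_k=\operatorname{diag}(1,\,-3-2/\Delta_k),$$
$$s_k^a=(0,\Delta_k),\qquad s_k^b=(-\Delta_k,0).$$
Then
$$\delta m_k^a=\delta m_k^b=\delta f_k^b=\Delta_k+\tfrac32\Delta_k^2,\qquad \delta f_k^a=0 .$$
Conditions (2.2) and (2.3) hold. So the structured step is always accepted and the classical radius is always halved, and these sequences form a run of the algorithm. The model curvature along every selected step is $1$. The literal definition therefore gives $\beta_k=2$, and Assumptions 2.4 and 2.5 hold. Nevertheless $\alpha_k\to1$.

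**The level set.** Take $X=\mathbb R$ and $x_0=1$, with $f(x)=x$ for $x>0$ and $f(x)=2$ for $x\le0$. Then $\mathcal L=(0,1]$ is not closed, but the rest of Assumption 2.1 holds. With $B_k=0$, $\beta_k=\kappa=1$ and $s_k^a=s_k^b=-\Delta_k$, the iterates stay in $(0,1]$, so $\alpha_k=|f'(x_k)|=1$ for all $k$. Thus the lower limit theorem also needs closedness, which is automatic for a continuous objective.

## 4. Conclusions

Under Assumptions 2.1–2.3, the first order theory of the doubly-constrained algorithm reduces to one Taylor estimate, one telescoping sum and one induction. The two growth conditions have separate roles. Assumption 2.4 gives the lower limit, while Assumption 2.5 alone gives the limit when there are infinitely many successes.

The structured step enters the first order proofs only through (2.4) and (2.6). They therefore apply to any method of generating $s_k^b$. Taking $s_k^b=s_k^a$, they also apply to the classical algorithm with the same radius update.
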